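# Karma can create the rush hour: worst-case queuing under CARMA with heterogeneous desired arrival times

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the Pareto improvement guarantee of CARMA, a scheme in which commuters bid non-tradable karma for a fast lane, does not extend to heterogeneous desired arrival times, even up to a constant factor. We consider uniform karma redistribution and a fast lane with any share $\theta\in(0,1/3]$ of the capacity. Commuters have the same delay penalties and the same constant Value of Time (VOT). We construct populations whose travel costs without intervention are an arbitrarily small fraction of the classical bottleneck cost $c^*$. Under CARMA, their average queuing cost comes arbitrarily close to $(1-\theta)c^*/2$, and all but an arbitrarily small share of them are harmed by an arbitrarily large factor. This holds at every Stationary Nash Equilibrium (SNE), provided that the time step and the auction's smoothing parameter are small, commuters are patient, and karma is plentiful. Under the same conditions, an SNE exists and the constant $(1-\theta)/2$ is the largest possible. Tolling the same lane can instead reduce queuing without harming anyone.

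## 1. Introduction

A congestion policy is easier to accept if nobody loses from it. Managing one lane while leaving the others free appears to offer such protection, because every commuter may ignore the managed lane. The protection is real only if the queue on the free lanes does not grow.

The CARMA scheme of Elokda et al. [1] follows this approach without using money. Commuters bid karma for a fast lane, and the payments are returned to the population in equal shares. When all commuters have the same desired arrival time, and under a condition on the time grid, every commuter type is strictly better off than without intervention [1, Prop. 4]. The authors leave the case of heterogeneous desired arrival times open. Their experiments with two desired times suggest that the guarantee persists and that CARMA remains about as efficient as tolling [1, Sec. 5.5].

We show that both properties can fail by an unbounded factor. Equal karma incomes determine not only who uses the fast lane, but also when. A slight shift in the timing of fast-lane users forces an opposite shift on the slow lane, and its effect on the queue can accumulate over the whole morning.

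All our results assume a common constant VOT, common delay penalties, uniform redistribution and $\theta\le1/3$. They concern the regime of fine time steps, small smoothing, patient commuters and plentiful karma (Definition 1). Our contributions are as follows.

- We construct populations for which CARMA turns an almost queue-free morning into a full rush hour at every SNE, however small the fast lane (Theorem 5).
- We prove that no population has asymptotically more queuing relative to $c^*$, so the example is extremal (Proposition 2).
- We prove that SNE exist and that all of them approach equilibria of a static market (Proposition 1). The example therefore applies to the dynamic game itself, with discounting, integer bids and no borrowing.

Section 2 discusses earlier work. Section 3 presents the model and its market limit, Section 4 gives the main results, and Section 5 concludes. Proofs are in the appendices.

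## 2. Related work

The bottleneck model is due to Vickrey [2]. Heterogeneous commuters were studied by Newell [3] and by Arnott, de Palma and Lindsey [4]. Lindsey [5] treats existence and uniqueness with several user classes. We use the standard description of equilibrium by arrival times, as in [3, 6].

Several policies are known to be Pareto improving. They include tolls with rotating exemptions [7] and a fast lane for a designated group of otherwise identical travelers [8]. Hall [9] obtains such an improvement by pricing some of the lanes when queues reduce throughput. Priority can also do harm. In [10], it lowers consumer surplus because a monopolist extracts more than the efficiency gain. In our example nothing is extracted, and the loss consists of additional queuing. This resembles Braess's paradox [11], although there is only one bottleneck and its capacity is unchanged.

Our market limit is a pseudo-market in the sense of Hylland and Zeckhauser [12]. The idea that repetition lets a budget of tokens replace money appears in [13, 14], and our strategy for meeting a budget on average belongs to that tradition. Elokda et al. [15] define karma equilibria directly through average budgets and relate them to Nash welfare. Our question additionally requires the free alternative, the slow-lane queue, to be determined in equilibrium. Our existence proof passes through a game with capped balances similar to that of [16].

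To our knowledge, no earlier work decides whether the guarantee of [1] survives heterogeneous desired arrival times.

## 3. CARMA with heterogeneous desired arrival times

### 3.1. Notation

We choose units so that the bottleneck has capacity $1$ and all desired arrival times lie in $[0,1]$. A *population* consists of finitely many types $i$, with desired times $x_i$ and masses $G_i>0$. Its total mass is $L$.

**Assumption 1.** All commuters have VOT $1$ on every day. They share the queuing, earliness and lateness penalties $\alpha,\beta,\gamma$, with $0<\beta<\alpha<\gamma$. The fast lane has capacity $\theta\in(0,1/3]$.

This assumption holds throughout. The experiments in [1] use $\theta=1/5$. Write

$$S(x,a)=\max\{\beta(x-a),\gamma(a-x)\},\qquad \kappa=\frac{\beta\gamma}{\beta+\gamma},\qquad c^*=\kappa L .$$

Here $S(x,a)$ is the cost of arriving at $a$ when $x$ is desired. It satisfies $S(x,a)\le S(x,z)+S(z,a)$, and the set $\{a:S(x,a)\le y\}$ has length $y/\kappa$. The number $c^*$ is the cost without intervention when all desired times coincide.

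### 3.2. The dynamic population game

We use the game of [1]. Departure times are the multiples of $\Delta$ in $[-3L,1+3L]$. Each day, a commuter holding $k\in\mathbb N$ karma chooses a time $t$ and an integer bid $0\le b\le k$. If $\nu[t,b]$ is the mass making that choice, the bid wins with probability

$$\psi[t,b]=\min\Big\{1,\ \frac{(\theta\Delta-\sum_{b'>b}\nu[t,b'])_+}{\nu[t,b]+\epsilon}\Big\},$$

where $\epsilon>0$ is the smoothing parameter of [1]. Winners pay their bids, use the fast lane and incur the cost $S(x_i,t)$. The remaining mass $\nu^{\rm s}[t]$ uses the slow lane, which starts empty. Its delay and cost are

$$w[t]=\Big(w[t-\Delta]+\frac{\nu^{\rm s}[t]}{1-\theta}-\Delta\Big)_+,\qquad C_i[t]=\alpha w[t]+S(x_i,t+w[t]).$$

Everyone then receives the average payment $\bar p$, rounded at random to an adjacent integer so as to preserve its mean.

Commuters minimize expected cost with discount factor $\delta<1$. An *SNE* consists of policies that are optimal at every balance, together with karma distributions that are stationary under them and have the prescribed overall mean $\bar k$. We write $\bar c_i$ for the average daily cost of type $i$, and $\bar t^q=L^{-1}\sum_t\nu^{\rm s}[t]w[t]$ for the average queuing delay.

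We study conditions under which poor performance cannot be blamed on myopia or coarse bids.

**Definition 1 (Ideal regime).** Fix a population. A statement holds *in the ideal regime* if there are thresholds $\Delta_0>0$, $\delta_0(\Delta)<1$ and $k_0(\Delta,\delta)$ such that it holds whenever

$$\Delta\le\Delta_0,\qquad 0<\epsilon\le\Delta^2,\qquad \delta_0(\Delta)\le\delta<1,\qquad \bar k\ge k_0(\Delta,\delta).$$

### 3.3. Existence and market limit of CARMA equilibria

In the limit, we index slots by arrival time and measure prices in units of the daily karma income.

**Definition 2 (Market equilibrium).** A market equilibrium consists of a queuing cost $W:\mathbb R\to[0,\infty)$ and, for each type, numbers $v_i$ and $\lambda_i>0$ and measures $\varphi_i,\sigma_i$ of fast-lane and slow-lane arrivals. Define the willingness to pay and the price by

$$T_i(a)=\frac{v_i-S(x_i,a)}{\lambda_i},\qquad B(a)=\max\{0,\max_iT_i(a)\}.$$

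We require:

- **(M1)** $W(x)\le S(x,a)+W(a)$ for all $x,a$, with equality when $x=x_i$ and $a\in\operatorname{supp}\sigma_i$. Also $\sum_i\sigma_i\le(1-\theta)\,da$, with equality on $\{W>0\}$.
- **(M2)** $T_i=B$ on $\operatorname{supp}\varphi_i$. Also $\sum_i\varphi_i\le\theta\,da$, with equality on $\{B>0\}$.
- **(M3)** $\varphi_i+\sigma_i$ has mass $G_i$, and $\int B\,d\varphi_i=G_i$. Also $v_i\le W(x_i)$, with equality if $\sigma_i\ne0$.

The inequality in (M1) says that $W$ has slopes in $[-\gamma,\beta]$. The multiplier $\lambda_i$ is the value of one day's income. By (M1)–(M3), the average travel cost of type $i$ is $c_i=v_i-\lambda_i$.

As in [1], the benchmark without intervention, NOM, is the classical continuous-time equilibrium. It is given by (M1) with $\theta=0$ and each $\sigma_i$ of mass $G_i$. Type $i$ then has cost $c_i^{\rm NOM}=W^{\rm NOM}(x_i)$.

**Proposition 1 (Existence and market limit).** *Fix a population and $\zeta>0$. In the ideal regime an SNE exists, and for every SNE there is a market equilibrium with*

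$$|\bar c_i-c_i|\le\zeta\ \text{ for all }i,\qquad \Big|\alpha\bar t^q-\frac{1-\theta}{L}\int W\Big|\le\zeta .$$

*Proof.* See Appendix C. ∎

## 4. Worst-case performance of CARMA

### 4.1. A common desired time sets the ceiling

**Proposition 2.** *Fix a population and $\xi>0$. In the ideal regime, every SNE satisfies $\bar c_i\le(1+\xi)c^*$ for all $i$, and*

$$\bar t^q\le(1+\xi)(1-\theta)\frac{c^*}{2\alpha}.$$

*Proof.* See Appendix A. ∎

The quantity $(1-\theta)c^*/(2\alpha)$ is the average queuing delay with a tolled fast lane when everyone wants to arrive at the same instant [1, Table 1]. Spreading out the desired times can remove almost all of this delay. We now show that CARMA can bring it back.

### 4.2. A population with almost no queue

Let $g=\gamma/(\beta+\gamma)$, so that $\beta g=\gamma(1-g)=\kappa$. Fix

$$0<\eta<\min\{g,1-g\},\qquad 0<m\le\theta\min\{g,1-g\}^2/12,\tag{1}$$

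and integers $R\ge1$ and $n\ge2/m$. Divide $[0,1]$ into $n$ cells of length $\ell=1/n$, and let $x^\circ$ be a cell boundary within $\ell$ of $g$. The population $\mathcal P(\eta,m,R,n)$ has the following desired times.

1. Each cell to the left of $x^\circ$ begins with a *gap* of length $(g+\eta)\ell$. The rest of the cell is divided into $R$ equal *pieces*. Place a mass equal to the gap's length at the right end of the gap. Place a mass equal to each piece's length at the left end of that piece.
2. Each cell to the right of $x^\circ$ is the mirror image of such a cell, with $g$ replaced by $1-g$.
3. Place a mass $m$ at $0$ and a mass $m$ at $1$.

Thus $L=1+2m$, and the demand in each cell equals its capacity. If a left cell serves its own demand in order, the commuters arriving in the gap are early, and the others are late by at most $\ell/R$.

**Proposition 3.** *For $\mathcal P(\eta,m,R,n)$, every NOM equilibrium satisfies $W^{\rm NOM}\le(\beta+\gamma)(\eta+4m)$.*

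*Proof.* See Appendix B.1. ∎

### 4.3. CARMA builds the worst possible queue but tolling does not

**Proposition 4.** *Fix $\eta,m$ satisfying (1). If $R$ and $n$ are sufficiently large, every market equilibrium of $\mathcal P(\eta,m,R,n)$ satisfies*

$$W(a)\ge\min\{\beta a,\gamma(1-a)\}-2(\beta+\gamma)m\qquad\text{for all }a\in[0,1].$$

The proof is in Appendices B.2 and B.3. The mechanism behind it is as follows.

The queuing cost rises at rate $\beta$ where slow-lane users are early, and falls at rate $\gamma$ where they are late. It stays level over a cell when a share $g$ is early. The left cells naturally have an early share of $g+\eta$, so the queue barely grows under NOM.

Fast-lane prices obey the same rule, with both slopes divided by the value of karma. However, prices cannot keep rising, because every cell has the same income and the same fast-lane capacity. The early share on the fast lane must therefore drop to about $g$, which means that its users shift later by about $\eta\ell$.

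Slow-lane users must then shift earlier by about $\theta\eta\ell/(1-\theta)$. Once this exceeds $\ell/R$, all of them are early, and the queuing cost grows at the full rate $\beta$. The right cells behave symmetrically.

**Theorem 5.** *Under Assumption 1, for every $\xi\in(0,1)$ there is a population with $c_i^{\rm NOM}\le\xi c^*$ for all $i$ and the following property. In the ideal regime an SNE exists, and at every SNE:*

1. *the average queuing delay satisfies $\ \bar t^q\ge(1-\xi)(1-\theta)\dfrac{c^*}{2\alpha}$;*
2. *the types with $\bar c_i\ge c_i^{\rm NOM}/\xi$ form at least a share $1-\xi$ of the population.*

*Proof.* See Appendix B.4. ∎

**Remark (Tolling).** Charge the toll $W^{\rm NOM}(a)$ on the fast lane, and split each type's NOM arrivals between the lanes in proportion to capacity. This is an equilibrium. Nobody's cost including the toll changes, and the average queuing delay is multiplied by $1-\theta$. Hence Theorem 5 also makes the ratio of CARMA's queuing delay to that of tolling unbounded.

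## 5. Conclusions

With a fast lane of at most a third of the capacity, heterogeneous desired arrival times alone are enough to remove every multiplicative guarantee for CARMA relative to no intervention. In the ideal regime and under Assumption 1, the worst average queuing cost is $(1-\theta)c^*/2$. Knowing that the road is almost queue-free beforehand does not lower this worst case.

The example operates near capacity and uses many carefully placed desired times, so it does not predict performance under typical demand. It shows that an extension of the guarantee in [1] must restrict the demand or change the scheme. We leave open the smallest number of desired times at which harm occurs, the case $\theta>1/3$, and whether a non-uniform redistribution can restore the guarantee without knowledge of the demand.

## Appendix A. Properties of market equilibria

Type $i$ is *on top* at $a$ if $T_i(a)=B(a)$. It is *early* there if $a<x_i$ and *late* if $a>x_i$. We call $\{W>0\}$ the *congested set*.

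**Lemma 6.** *Every market equilibrium has the following properties.*

*(a) $\{B>0\}=\{W>0\}$. Both lanes are full on this set and empty elsewhere. Moreover, $W\le c^*$ and $\int W\le c^*L/2$.*

*(b) If type $i$ uses a slot $a$ in the congested set and $z$ lies weakly between $x_i$ and $a$, then $S(z,a)<W(z)$.*

*(c) $c_i\ge\kappa G_i/2$, $\ \lambda_i<v_i\le c^*$, and $c_j\le c_i+S(x_j,x_i)$.*

*(d) (No crossing.) Suppose $j$ is on top at $a'$ and $i$ is on top at $a''$, with $B(a'),B(a'')>1$. Then $\max\{a',x_i\}<\min\{x_j,a''\}$ is impossible.*

*Proof.* (a) If $T_i(a)>0$, then $S(x_i,a)<W(x_i)$, so $W(a)>0$. If $W(a)>0$, then $a\in\operatorname{supp}\sigma_i$ for some $i$. Hence $v_i=S(x_i,a)+W(a)$ and $T_i(a)>0$.

Outside this set, (M1) and (M2) confine arrivals to finitely many points, which carry no mass. The set therefore has measure $L$. On a component of length $d$, the graph of $W$ lies below a triangle of height $\kappa d$. This gives both bounds.

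(b) We have $S(x_i,z)+S(z,a)=S(x_i,a)<W(x_i)\le S(x_i,z)+W(z)$.

(c) At most a mass $y/\kappa$ arrives with $S(x_i,a)\le y$, which gives the first bound. The second follows from $c_i>0$ and (a). For the third, use

$$v_j\le S(x_j,x_i)+S(x_i,a)+\lambda_jB(a),\qquad v_j\le S(x_j,x_i)+W(x_i).$$

Integrating these against $\varphi_i$ and $\sigma_i$ respectively gives $v_j\le S(x_j,x_i)+c_i+\lambda_j$.

(d) Suppose the inequality holds. The function $e_i=c_i-S(x_i,\cdot)=\lambda_i(T_i-1)$ is positive on $(l_i,r_i)=(x_i-c_i/\beta,\ x_i+c_i/\gamma)$. By (c), $l_i\le l_j$ and $r_i\le r_j$. Since $l_j<a'<a''<r_i$, both $e_i$ and $e_j$ are positive on $[a',a'']$.

To the left of $x_i$, the derivative of $\log(e_j/e_i)$ is $\frac1{a-l_j}-\frac1{a-l_i}\ge0$. To the right of $x_j$, it is $\frac1{r_i-a}-\frac1{r_j-a}\ge0$. In between, it is strictly positive. Thus $e_j/e_i$ is strictly larger at $a''$ than at $a'$. But it is at least $\lambda_j/\lambda_i$ at $a'$ and at most $\lambda_j/\lambda_i$ at $a''$. ∎

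The assertions about the congested set and $W$ in (a) and (b) also hold for NOM, by the same proofs.

**Proof of Proposition 2.** Combine Proposition 1 with Lemma 6(a) and (c). ∎

**Fluxes.** Let $a$ not be a desired time. A commuter crosses $a$ *forward* if her desired time is before $a$ and her arrival is after it, and *backward* in the opposite case. Let $J^{\rm s}(a)$ and $J^{\rm f}(a)$ be the net masses crossing forward on the slow and fast lanes. The equality in (M1) gives

$$J^{\rm s}(a)<0\ \Rightarrow\ W'(a)=\beta,\qquad J^{\rm s}(a)>0\ \Rightarrow\ W'(a)=-\gamma.\tag{2}$$

By Lemma 6(b), no zero of $W$ is a desired time or is crossed.

## Appendix B. Proofs for the example

Let $F(a)$ be the mass with desired time at most $a$, and let $A(a)$ be the mass that has arrived by time $a$. Put

$$H(a)=F(a)-m-a,\qquad h(a)=m+a-A(a),$$

so that $J^{\rm s}+J^{\rm f}=H+h$. The function $h$ is nondecreasing, and it is constant on each component of the congested set.

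We have $|H|\le\ell$ on $[0,1)$ and $H\le m$ on $[1,\infty)$. In a left cell, $H=-d$ at distance $d$ into the gap, and $0<H\le\ell/R$ inside the pieces. In a right cell, $H>0$ inside the gap.

Let $D=W(0)/\beta$. Everyone arriving before $0$ is early, so the congested set begins at $-D$ and $h(0)=m-D$. At the right end of this component, $H+h=0$. Hence

$$D\le2m,\qquad\text{and symmetrically}\qquad W(1)/\gamma\le2m.\tag{3}$$

The congested set is therefore contained in $[-2m,1+2m]$.

The reflection $a\mapsto1-a$ exchanges $\beta$ with $\gamma$, $g$ with $1-g$, and left cells with right cells. It preserves the equilibrium conditions and reverses the sign of $h$. In Sections B.1–B.3, only Lemma 7 uses $\beta<\gamma$, and its statement is invariant under reflection. We may therefore reflect freely.

### B.1. Proof of Proposition 3

Consider a component of the congested set. After reflecting if necessary, $h\ge0$ on it. By (2), $W'=-\gamma$ almost everywhere on it where $H>0$. Elsewhere $W'\le\beta$.

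Across a full left cell, $W$ thus rises by at most $[\beta(g+\eta)-\gamma(1-g-\eta)]\ell=(\beta+\gamma)\eta\ell$. Across a full right cell it falls. It rises by at most $2\beta m$ before time $0$ and by at most $2\beta\ell$ in partial cells, and it decreases after time $1$. Adding these bounds proves the claim. ∎

### B.2. Supporting lemmas for Proposition 4

Fix a market equilibrium. Constants in $O(\ell)$ may depend on $\beta,\gamma,\theta,\eta,m$, but not on $R$, $n$ or the equilibrium. We take $n$ large.

The first lemma shows that low costs and low prices occur only where the queue is short.

**Lemma 7.** *There is $K=K(\beta,\gamma)$ such that $W(x_i)\le K(c_i+\ell)$ for all $i$, and $W(a)\le K\ell$ whenever $a\in[0,1]$ and $B(a)\le1$.*

*Proof.* We show that $W(a)\le K(y+\ell)$ whenever $a\in[0,1]$, $y\ge0$ and $c_j\le y+S(x_j,a)$ for all $j$. This hypothesis holds for $(a,y)=(x_i,c_i)$ by Lemma 6(c), and for $y=0$ when $B(a)\le1$.

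Since $2\kappa>\beta$, we can choose $r=K_1(y+\ell)$, with $K_1=K_1(\beta,\gamma)$, so that $(2\kappa-\beta)r/2>y+2\gamma\ell$.

If $a+r>1$, Lemma 6(c) for the type at $1$ gives $\kappa m/2\le y+\beta r$. By (3), $W(a)\le\gamma(r+2m)$, which suffices.

Otherwise, rank commuters by desired time and take those with ranks in $[m+a,m+a+r]$. If this splits a type, give the selected part the same distribution of outcomes as the whole type. Rank $m+z$ has a desired time within $\ell$ of $z$.

Choose $o$ so that $\{S(o,\cdot)\le\kappa r\}=[a,a+r]$. For a selected commuter with desired time $x$, let $\Psi$ be $S(o,x)$ plus her travel cost. By the hypothesis,

$$\mathbb E\Psi\le(\kappa+\beta)r/2+y+2\gamma\ell<3\kappa r/2 .$$

Suppose $W(a)\ge3\kappa r+\gamma(r+\ell)$. Then all selected slow-lane users have $\Psi\ge3\kappa r$. A fast-lane user arriving at $a'$ has $\Psi\ge S(o,a')$. For $z<3\kappa r$, the mass with $\Psi\le z$ is therefore at most $\theta z/\kappa\le z/(3\kappa)$. This gives $\mathbb E\Psi\ge3\kappa r/2$, a contradiction. ∎

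Call the type with desired time $0$ type $0$. Put $e=-c_0/\beta$, so that $T_0(e)=1$. The price is convex on $[-D,0]$ and vanishes at $-D$, so

$$\int_{-\infty}^0B\le B(0)D/2.\tag{4}$$

**Lemma 8.** *Type $0$ uses the slow lane. In particular, $T_0(-D)=0$.*

*Proof.* We first bound cheap purchases. Let $a\in[0,1]$ with $B>1$ on $[0,a)$. The mass of commuters with $x_i\le a$ who buy slots after $a$ at prices at most $1$ is at most

$$O(\ell)+m\,\mathbf 1\{a\ge g/2\}.\tag{5}$$

Indeed, if there is a first point $z\in[a,1]$ with $B(z)\le1$, Lemmas 7 and 6(b) confine these slots to $[z,z+K\ell/\gamma]$. Otherwise they lie in $[1,1+2m]$, where the fast lane holds a mass of at most $m$. Reaching that interval requires $\gamma(1-a)<W(a)\le\beta(a+2m)$, and hence $a\ge g/2$.

Now suppose $\sigma_0=0$. By (3), at most $2m/3$ of type $0$ arrives before $0$. By (5) with $a=0$, the type buys some slot after $0$ at a price above $1$. By Lemma 6(d), it is the only type on top on $(e,0)$, so it buys all those slots.

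Since $\sigma_0=0$, (M3) gives $\int(B-1)\,d\varphi_0=0$. The interval $(e,0)$ contributes $\theta c_0^2/(2\beta\lambda_0)$. Slots before $e$ contribute at least $-\theta\lambda_0/(2\beta)$, and slots after $0$ contribute at least $-O(\ell)$. As $c_0\ge\kappa m/2$, we obtain

$$B(0)=1+c_0/\lambda_0\le2+O(\ell).$$

Let $\rho$ be the supremum of the $a\in[0,1]$ such that $B$ is nonincreasing and exceeds $1$ on $[0,a]$. Consider what the types with $x_i\le\rho$ buy after $\rho$.

- If $B(\rho)=1$, they pay prices at most $1$, because their $T_i$ decrease after $\rho$.
- If $B(\rho)>1$ and $\rho<1$, then $B$ increases just after $\rho$, so an early type is on top at $\rho$. By Lemma 6(d), they again pay prices at most $1$.
- If $\rho=1$, they spend at most $2m\theta B(0)\le2m$ after $\rho$.

Their total spending is $F(\rho)$. By (3)–(5),

$$m+\rho-\ell\le F(\rho)\le\tfrac23(m+\rho)+O(\ell)+2m\,\mathbf 1\{\rho\ge g/2\}.$$

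Since $m\le g/12$, this gives $m/3\le O(\ell)$, which is false for large $n$. ∎

**Lemma 9.** *Let $a\in(0,1)$ not be a desired time, and suppose $B>1$ on $[0,a]$. Suppose a positive mass of type $j$ crosses $a$ backward on the fast lane. Then every type on top at $a$ is early. Moreover, either almost all of that mass pays prices above $1$, or $W$ has slope $\beta$ throughout $[0,x_j]$.*

*Proof.* Almost all of that mass buys slots $a'<a$ with $B(a')\notin\{0,1\}$. If one such slot has $B(a')>1$, Lemma 6(d) gives the first assertion.

Suppose one has $B(a')<1$, so that $a'\in(-D,e)$. The function $T_j-T_0$ is affine on $[-D,0]$. It is nonpositive at $-D$ by Lemma 8, nonpositive at $e$ by Lemma 6(c), and nonnegative at $a'$. It therefore vanishes on $[-D,0]$. Hence $\lambda_j=\lambda_0$ and $W(x_j)\ge v_j=\beta(x_j+D)$, so $W$ has slope $\beta$ on $[0,x_j]$.

In this case $T_j>T_0$ on $(0,\infty)$. By (M3), type $0$ buys some slot at a price above $1$. That slot lies in $(-D,0]$, where $j$ is also on top. Lemma 6(d) again gives the first assertion. ∎

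Define the excess of cumulative spending,

$$Y(a)=\theta\int_{-\infty}^aB-m-a,\qquad\text{so that}\qquad Y'=\theta B-1.$$

Let $X^+(a)$ and $X^-(a)$ be the spending of those who cross $a$ forward and backward. Each type spends its mass, so $H-Y=X^+-X^-$. Lemma 9 therefore gives, for $a\in(0,1)$ other than a desired time,

$$B>1\text{ on }[0,a]\ \text{ and }\ Y(a)>H(a)\quad\Longrightarrow\quad\text{all types on top at }a\text{ are early.}\tag{6}$$

### B.3. Proof of Proposition 4

After reflecting if necessary, $h(x^\circ)\le0$. Then $u:=-h(0)=D-m\ge0$. Put

$$\omega=\eta/4,\qquad \mu=\theta\eta/16,\qquad r=m\min\{1,\beta/(2\gamma)\}.$$

Let $y$ be the largest point of $[0,1]$ such that $W(a)=\beta(a+D)$ on $[0,y]$.

It suffices to prove $y>x^\circ-r$. Indeed, this gives $W(x^\circ-r)\ge\beta x^\circ\ge\kappa-\beta\ell$, and hence $W(g)\ge\kappa-2(\beta+\gamma)m$. The proposition then follows from $W(a)\ge W(g)-S(g,a)$.

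Suppose instead that $y\le x^\circ-r$, and let $I=[0,y+r]$. This interval is covered by left cells, and $W\ge\beta m/2$ on it. Hence $h=-u$ on $I$, and $B>1$ on $I$ by Lemma 7.

**Step 1: uniform bounds on $I$.** Let $i$ be on top at $a\in I$. Then $S(x_i,a)<c_i$, so Lemma 7 gives

$$\beta m/2\le S(a,x_i)+W(x_i)\le(\beta/\gamma+\gamma/\beta)c_i+K(c_i+\ell).$$

Thus $c_i$, and with it $v_i$, is bounded below by a positive constant. So is $\lambda_i$, because

$$\frac{\theta v_i^2}{2\kappa\lambda_i}=\theta\int(T_i)_+\le\theta\int B=L\le2.$$

On $I$, the price is therefore bounded by a constant $\bar B$ and has a bounded Lipschitz constant. These constants depend only on $\beta,\gamma,\theta,m$. Take $\bar B$ valid for both orientations, and require $R>\bar B/\omega$.

**Step 2: some $y_1\in(y,y+r/4)$ has $Y(y_1)>u-\omega\ell$.** Suppose not, and take any $a$ in this interval that is not a desired time. Let $M^\pm$ be the masses crossing $a$ forward and backward on the fast lane.

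First let $M^->0$. Since $a>y$, Lemma 9 shows that backward crossers pay prices above $1$. By Lemma 6(d), forward crossers then pay prices at most $1$. Hence $J^{\rm f}\ge X^+-X^-=H-Y$, and

$$J^{\rm s}=H-u-J^{\rm f}\le Y-u<0.$$

Now let $M^-=0$. Forward crossers pay at most $B(a)$, so $J^{\rm f}=M^+\ge(H-Y)/\bar B\ge0$. If $H<u$, then $J^{\rm s}<0$. Otherwise $H-Y\ge\omega\ell$, and

$$J^{\rm s}\le\ell/R-\omega\ell/\bar B<0.$$

By (2), $W$ has slope $\beta$ on $(y,y+r/4)$. This contradicts the definition of $y$.

**Step 3: a maximum principle.** Let $y_2=y_1+r/2$, and let $a^*$ maximize $Y(a)-\mu(a-y_1)_+^2$ over $[0,y_2]$. Then $Y(a^*)>u-\omega\ell$. We show that $a^*>y_2-\ell$.

If $a^*<2\ell$, then $Y'(a^*)\le O(\ell)$, so $\theta B(0)\le1+O(\ell)$. By (4),

$$Y(a^*)\le D/2-m+O(\ell)=u-D/2+O(\ell).$$

This is impossible because $D\ge m$.

Next suppose $2\ell\le a^*\le y_2-\ell$. Then $0\le Y'(a^*)\le\mu$. On $[a^*-2\ell,a^*+\ell]$ we therefore have

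$$Y\ge-\omega\ell-2\mu\ell-O(\ell^2)\ge-2\omega\ell.$$

Let $E$ consist of the interior points of gaps that lie more than $2\omega\ell$ from the gap's left end. Within the left cells, $E$ is $\ell$-periodic with density $g+\eta/2$. On $E$ we have $H<-2\omega\ell$. By (6), only early types are on top on $E\cap[a^*-2\ell,a^*+\ell]$.

Write $U=[a^*-\ell,a^*+\ell]$, and let $i$ be late and on top at some point of $U$. Since $E$ meets $(a^*-2\ell,a^*-\ell)$, Lemma 6(d) gives $x_i\ge a^*-2\ell$. If $j$ is on top at any $a\in U$, Lemma 6(c) yields

$$\frac{c_i-O(\ell)}{\lambda_i}\le T_i(a)-1\le\frac{c_j-S(x_j,a)}{\lambda_j}\le\frac{c_i+O(\ell)}{\lambda_j}.$$

Let $\lambda$ be the largest multiplier of a type on top in $U$. By Step 1, $1/\lambda_i\le(1+O(\ell))/\lambda$. Hence, almost everywhere in $U$, we have $B'\ge\beta/\lambda$ on $E$ and $B'\ge-(\gamma+O(\ell))/\lambda$ off $E$.

Integrating an $\ell$-periodic function against $(\ell-|a-a^*|)_+$ gives $\ell^2$ times its mean. Using $\lambda\le c^*\le2\kappa\le(\beta+\gamma)/2$, we get

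$$\begin{aligned}Y(a^*+\ell)+Y(a^*-\ell)-2Y(a^*)&=\theta\int_U(\ell-|a-a^*|)B'(a)\,da\\&\ge\frac{\theta\ell^2}{\lambda}\Big(\frac{(\beta+\gamma)\eta}{2}-O(\ell)\Big)>2\mu\ell^2.\end{aligned}$$

Maximality of $a^*$ bounds the left side by $2\mu\ell^2$, a contradiction.

Thus $a^*>y_2-\ell$. Consequently $Y'(a^*)\ge0$ and $Y(a^*)\ge\mu(r/2-\ell)^2-\omega\ell>\ell$.

**Step 4: spending exceeds income.** Let $a_2$ be the largest point of $[a^*,1]$ such that $\theta B\ge1$ on $[a^*,a_2]$. Then $Y>\ell$ on $[a^*,a_2]$ and $B>1$ on $[0,a_2]$. If $a_2<1$, both inequalities persist slightly beyond $a_2$. By (6), $B'\ge\beta/c^*\ge1/2$ almost everywhere from $a^*$ to the end of this range. Hence $a_2=1$, and

$$Y(1)\ge\theta(1-a^*)^2/4\ge\theta(1-g-\ell)^2/4>m$$

by (1). But total spending is $L$, so $Y(1)\le L-m-1=m$. This contradiction completes the proof. ∎

### B.4. Proof of Theorem 5

Take $\mathcal P(\eta,m,R,n)$ as in Proposition 4, with $\eta$ and $m$ small. Every market equilibrium has $\int W\ge\kappa/2-2(\beta+\gamma)m$. Since $L=1+2m$, for small $m$ this gives

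$$\frac1L\int W\ge(1-\xi/2)\,\frac{c^*}{2}.$$

The types with $x_i\in[\xi/4,1-\xi/4]$ have mass at least $1-\xi/2-2\ell\ge(1-\xi)L$. For small $m$, they satisfy $W(x_i)\ge\beta\xi/8$. Lemma 7 then gives $c_i\ge\beta\xi/(16K)$ for large $n$.

By Proposition 3, we can choose $\eta$ and $m$ so that every NOM cost is at most $\min\{\xi c^*,\ \beta\xi^2/(32K)\}$. Apply Proposition 1 with $\zeta$ sufficiently small. ∎

## Appendix C. Proof of Proposition 1

Fix the population and take $\Delta$ small. All daily costs are bounded by a constant $\bar C$ independent of $\Delta$. Since $\alpha>\beta$, we have $C_i[t]\ge S(x_i,t)$.

### C.1. Auctions and capacity

Let $\hat b[t]$ be the least $b\ge0$ with $\sum_{b'\ge b}\nu[t,b']\le\theta\Delta-\epsilon$, and let $\hat b=\max_t\hat b[t]$. The formula for $\psi$ gives three facts:

- Bids of at least $\hat b[t]$ win surely.
- The winners at $t$ have mass at most $\theta\Delta$.
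- If $\hat b[t]\ge1$, the winners bidding at least $\hat b[t]-1$ have mass at least $\theta\Delta-\epsilon$.

Hence at most a mass $\epsilon$ of winners at $t$ bids below $\hat b[t]-1$, and

$$(\theta\Delta-\epsilon)\sum_t(\hat b[t]-1)_+\le L\bar p.\tag{7}$$

The slow-lane arrival times $a[t]=t+w[t]$ satisfy

$$\nu^{\rm s}[t]\le(1-\theta)(a[t]-a[t-\Delta]),\quad\text{with equality if }w[t]>0.\tag{8}$$

Thus at most a mass $d+\Delta$ both departs and arrives within a given interval of length $d$. A type-$i$ commuter with cost at most $\beta G_i/8$ does both within $G_i/8$ of $x_i$. For $\Delta\le G_i/4$, at most half of the type can do so. Therefore

$$\bar c_i\ge\underline c:=\beta\min_jG_j/16.\tag{9}$$

### C.2. Budgets, balances and existence

For an integer $k_{\max}>\bar k$, define a *capped game*. Balances are truncated at $k_{\max}$, and the randomly rounded common income $q$ is set so that the mean balance stays $\bar k$.

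The next mean balance is continuous in $q$, and strictly increasing until it reaches $k_{\max}$. Hence $q\in[\bar p,\bar k]$ is unique and depends continuously on the distributions and policies. Apply Kakutani's theorem to the one-day update of distributions with mean $\bar k$, paired with the best-response correspondence. This gives an SNE of the capped game.

For the original game, put $q=\bar p$. In both games, write $\hat q=\max\{q,1/4\}$.

**Lemma 10.** *For small $\Delta$ there is $\delta_0<1$, and for each $\delta\in[\delta_0,1)$ a constant $Q$, both independent of $\bar k$, $k_{\max}$ and $\epsilon\le\Delta^2$, with the following properties. They hold at every SNE of the original game, and of the capped game when $k_{\max}$ is sufficiently large.*

*(a) Suppose $q\ge1/4$. If a lottery over actions has bids at most $\hat b$ and expected payment at most $q$, then its expected cost for type $i$ is at least $\bar c_i-\Delta$.*

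*(b) $\mathbb E[k^2]\le Q\hat q^2$.*

*Proof.* By (7), $\hat b\le Q_0\hat q$ with $Q_0=4+2L/(\theta\Delta)$. Let $V_i(k)$ be the optimal discounted cost. By stationarity, $\bar c_i$ is the mean of $(1-\delta)V_i(k)$ over type $i$.

(a) Divide time into blocks of $N$ days. In each block, keep an account of income minus payments, starting from zero. Bid zero for $\lceil N^{2/3}\rceil$ days. Then draw independently from the lottery while the account is at least $\hat b$. If it falls below $\hat b$, bid zero for the rest of the block. The true balance is never below the account, provided any cap is at least $N(\bar k+1)$. The strategy is therefore feasible.

Without the stopping rule, the increments are independent and bounded by $(Q_0+5)q$. After the initial phase, the expected account is at least $N^{2/3}q$. By Kolmogorov's inequality, the probability of stopping is at most

$$N(Q_0+5)^2/(N^{2/3}-Q_0)^2=O(N^{-1/3}).$$

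Choose $N$ so that the expected average cost in a block exceeds that of the lottery by at most $\Delta/2$. Then choose $\delta_0$ so that discounting within a block changes this average by at most $\Delta/2$. This bounds $(1-\delta)V_i(k)$ for every $k$ and proves (a).

(b) Choose $N'$ with $\delta^{N'}\bar C/(1-\delta)\le\Delta$. A commuter with $k\ge N'\hat b$ can secure her least possible daily cost, which is at most $\gamma\Delta$, for $N'$ days. Each of her optimal actions thus has expected immediate cost at most $(\gamma+1)\Delta\le\underline c/4$.

Take such an action, at time $t$, and truncate its bid at $\hat b$. This does not change its travel outcome. Let $P$ be the resulting expected payment.

Repeating $(t,0)$ forever is feasible. By (9), its expected cost is at least $\underline c$, and so is $C_i[t]$. The truncated bid is therefore positive and wins with probability at least $3/4$. Thus $P\ge3/4$.

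If $q\ge1/4$, apply (a) to the lottery that plays this action with probability $\min\{1,q/P\}$ and otherwise bids zero. With (9), this gives $1-q/P\ge\chi:=\underline c/(2\bar C)$. If $q<1/4$, then $P-q\ge1/2$. In both cases, $P-q\ge\chi\hat q$.

Let $Z$ be income minus truncated payment. The next balance satisfies $0\le k^+\le k+Z$, where $|Z|\le(Q_0+5)\hat q$. Also $\mathbb E[Z\mid k]\le-\chi\hat q$ for $k\ge N'Q_0\hat q$. Expanding the cube gives, for all $k$,

$$\mathbb E[(k^+)^3\mid k]\le k^3-\chi\hat q\,(k^2-Q\hat q^2)$$

with a suitable constant $Q$. Summing over $j$ days from balance $k$ shows that the time average of the expected squared balance is at most $Q\hat q^2+k^3/(\chi\hat qj)$. Truncate the squared balance at a constant, average over the stationary distribution, and let $j\to\infty$ by bounded convergence. Removing the truncation proves (b). ∎

**Existence.** Fix $\Delta,\delta,\epsilon,\bar k$ and let $k_{\max}\to\infty$. Since $q\le\bar k$, the equilibrium distributions have bounded second moments. Along a subsequence, they converge in total variation to distributions with overall mean $\bar k$. We may also assume that $q$ converges, and that the policies and the bounded value functions converge pointwise.

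Bids never exceed balances, so $\nu$, $\psi$, $w$ and $\bar p$ converge as well. Stationarity passes to the limit. So do the Bellman equations and the optimality of the policies, because each state has finitely many successors. Stationarity with a finite mean forces $q=\bar p$. The limit is thus an SNE of the original game.

Finally, set $k_0=\sqrt Q/\Delta$. By Lemma 10(b), every SNE with $\bar k\ge k_0$ has $\bar p\ge1/\Delta$.

### C.3. Passage to the limit

Take any sequence of SNE with $\Delta\to0$ and parameters satisfying these thresholds. It suffices to find a subsequence whose costs and queuing delay converge to those of a market equilibrium.

**Prices.** Put $B_\Delta[t]=\hat b[t]/\bar p$. By (7),

$$\theta\Delta\sum_tB_\Delta[t]\le L+o(1).\tag{10}$$

Give type $i$ two *options* at each time $t$. The fast option has cost $S(x_i,t)$ and price $B_\Delta[t]$. The slow option has cost $C_i[t]$ and price $0$. Let $z_i$ be the mean price of the options that the type actually receives.

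By stationarity, each type pays $\bar p$ per commuter per day on average. Apart from a mass $\epsilon$ at each time, winners pay at least $\bar p(B_\Delta[t]-\Delta)$. By (10), $z_i\le1+o(1)$.

**Multipliers.** Consider minimizing expected cost over lotteries of options with expected price at most $1$. By linear programming duality, the value is $v_i-\lambda_i\ge0$, where $\lambda_i\ge0$ and

$$v_i=\min_{\text{options}}(\text{cost}+\lambda_i\cdot\text{price})\le\bar C .$$

Bidding $\hat b[t]$ or $0$ implements each option at no greater cost. Lemma 10(a) therefore gives $\bar c_i\le v_i-\lambda_i+\Delta$, and so

$$0\le\bar c_i+\lambda_iz_i-v_i\le\Delta+\lambda_i(z_i-1)\le o(1).\tag{11}$$

By (10), some time within $\underline c/(2\gamma)$ of $x_i$ has price $O(1)$. Hence $\underline c-\Delta\le v_i\le\underline c/2+O(\lambda_i)$, so $\lambda_i$ stays bounded away from zero. By (11), $z_i\to1$.

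**Equilibrium equalities.** Let $P_i=\min_tC_i[t]$, and let $\varphi_i,\sigma_i$ be the arrival measures. Define $T_i$ and $B$ as in Definition 2, and put

$$W(a)=\max\{0,\max_i(P_i-S(x_i,a))\}.$$

This function satisfies the inequality in (M1). Since $P_j\le P_i+S(x_j,x_i)$, we have $W(x_i)=P_i\ge v_i$. Moreover, $B_\Delta[t]\ge B(t)$ and $\alpha w[t]\ge W(a[t])$.

Pass to a subsequence along which $\lambda_i,v_i,P_i$ converge and the measures converge weakly. Then $T_i$, $B$ and $W$ converge uniformly on bounded sets.

Call $\text{cost}+\lambda_i\cdot\text{price}-v_i$ the *slack* of an option. By (11), the mean slack tends to zero. On the fast and slow lanes, respectively, the slack is a sum of nonnegative terms:

$$\lambda_i(B_\Delta-B)+\lambda_i(B-T_i),\qquad (P_i-v_i)+(\alpha w-W)+(W+S(x_i,\cdot)-P_i).$$

The mean of each term therefore vanishes. This gives the support conditions in (M1) and (M2) and, with $z_i\to1$, all of (M3). It also gives

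$$\bar c_i\to v_i-\lambda_i,\qquad \alpha\bar t^q\to\frac1L\sum_i\int W\,d\sigma_i .$$

**Capacities.** The capacity conditions in (M2) follow from Section C.1.

For (M1), note that a run of departure times with $w>0$ has length at most $L/(1-\theta)\le3L/2$. Some departure time in $[x_i-2L,x_i]$ thus has no queue, so $P_i\le2\beta L$. In particular, $\{W>0\}\subseteq(-2L,1+2L)$.

Suppose $d=a[t]-a[t-\Delta]>\Delta$. Then $w[t]>0$, and a mass $(1-\theta)d$ uses the slow lane at $t$. Comparison with $t-\Delta$ shows that its slack is at least $(\alpha-\beta)d-\alpha\Delta$. If $t$ is the first departure time, the slack is instead at least $\beta(L-\Delta)$. Since the mean slack vanishes, $\max_t(a[t]-a[t-\Delta])\to0$.

Now (8) gives $\sum_i\sigma_i\le(1-\theta)\,da$ in the limit, with equality on $\{W>0\}$. The limit is therefore a market equilibrium, and $\alpha\bar t^q\to(1-\theta)L^{-1}\int W$. ∎
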